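\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newcommand{\E}{\mathbb{E}}

\title{A Short Convergence Proof for Stochastic Model Building}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic model building (SMB) tries a stochastic gradient step and rescales it when an Armijo test fails. Birbil, Martin, Onay and \"Oztoprak state a convergence rate for a variant called SMBi. Their proof uses properties that are not among their hypotheses, and we show by two one-dimensional examples that the statement is false as printed. Given those properties, we prove it with the same constants and step lengths by a short, self-contained argument. The argument needs no matrix inverse, no eigenvalue computation and no quasi-Newton convergence theorem. If the sampled losses are smooth, as the original proof assumes, and the Armijo parameter is at most $0.6$, it needs no matrix estimate either, because the test never fails. For smooth sampled losses and an arbitrary Armijo parameter, we obtain the same rate for both SMB and SMBi with a larger noise constant, whose order cannot be improved for SMBi.
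\end{abstract}

Stochastic gradient descent (SGD) is sensitive to its step length, and a common safeguard is to test each step on the current mini-batch. In the SMB algorithm of \citet{Birbil}, a rejected step is multiplied by a matrix built from two gradients, with one block for each group of parameters. Their main theorem concerns SMBi, which builds this matrix from a second batch. After $T$ iterations with batch size $m$, the theorem bounds the expected squared gradient norm by $O(1/T+1/m)$.

The only proof we know is the original one. It inverts each block by two applications of the Sherman--Morrison formula, finds the spectrum of the inverse, and then invokes the stochastic quasi-Newton theorem of \citet{Wang}. That theorem extends the analysis of SGD with a random output by \citet{Ghadimi}, whose summation argument we also use. It requires a scaling matrix that does not depend on the batch supplying the gradient. In SMBi, however, that batch decides whether any scaling takes place.

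Such dependence has been studied for other methods. \citet{Orvieto} use two quadratics to show that it biases the stochastic Polyak step, and our first example adapts their idea. Bounds of order $1/T+1/m$ that tolerate the dependence are given by \citet{Zaheer} for adaptive methods and by \citet{SLAM} for a backtracking line search. We also rely on the classical fact that short steps pass the Armijo test, which appears for mini-batches in Lemma~1 of \citet{Vaswani}.

Our contributions are as follows. We observe that, for smooth sampled losses and the usual Armijo parameters, every step length allowed by the theorem passes the test. To cover model steps as well, we write the scaling matrix as a difference of two squares added to the identity, up to a factor, and read off its bounds. These two observations give Theorem~\ref{thm:main}, which has exactly the conclusion of \citet{Birbil} and assumes nothing beyond what their proof uses. We do not prove their statement under its printed hypotheses alone, since Section~\ref{sec:ex} refutes it. Finally, Theorem~\ref{thm:any} shows what remains true when the dependence is present.

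\section{Stochastic Model Building.}

The problem is to minimize $f(x)=\E[F(x,\xi)]$ over $\mathbb{R}^n$ using the stochastic gradients $g(x,\xi)=\nabla_xF(x,\xi)$. Fix a starting point $x_1$, step lengths $\alpha_k$, batch sizes $m_k$, and parameters $c>0$ and $0<\eta<1$. The coordinates are divided into groups, and a subscript $p$ selects the coordinates of one group.

At iteration $k$, SMBi draws a batch $\xi_k$ of $m_k$ samples. Let $F_k$ be the average loss on this batch, and let $g_k=\nabla F_k(x_k)$. The Armijo test is
\begin{equation}\label{eq:armijo}
F_k(x_k-\alpha_kg_k)\le F_k(x_k)-c\,\alpha_k\|g_k\|^2 .
\end{equation}
An independent batch $\xi_k'$ of the same size, with average loss $\tilde F_k$, supplies
\[
g_k'=\nabla\tilde F_k(x_k),\qquad y_k'=\nabla\tilde F_k(x_k-\alpha_kg_k')-g_k' .
\]
The next iterate is
\[
x_{k+1}=x_k-\alpha_kH_kg_k,\qquad
H_k=\begin{cases}
I,&\text{if \eqref{eq:armijo} holds},\\
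\operatorname{diag}_p H(g'_{k,p},y'_{k,p}),&\text{otherwise}.
\end{cases}
\]
The second case is called a \emph{model step}. Its blocks are defined by
\begin{equation}\label{eq:H}
H(g,y)=\frac{\|g\|^2}{\sigma\gamma}\Bigl[\gamma I+\beta(gy^\top+yg^\top)+\|g\|^2yy^\top+\|y\|^2gg^\top\Bigr],
\end{equation}
where $\beta=\|g\|\|y\|+\eta^{-1}\|g\|^2$, $\sigma=\beta+g^\top y$ and $\gamma=\beta^2-\|g\|^2\|y\|^2$. The formula is undefined at $g=0$, where we set $H(0,y)=\eta I$.

The original SMB method, in the matrix form given in the appendix of \citet{Birbil}, is the same iteration with $\xi_k'=\xi_k$. Our results for SMBi also hold if each group draws its own second batch.

\section{Convergence Analysis.}

The first two assumptions below are those of \citet{Birbil}. The third is absent from their statement but is used in their proof.

\medskip
\noindent\textbf{Assumption 1:} The function $f$ is bounded below by $f^{low}$, and $\nabla f$ is $L$-Lipschitz.

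\smallskip
\noindent\textbf{Assumption 2:} The samples are drawn independently of each other and of the past. Given $x_k$, each new sample satisfies $\E[g(x_k,\xi)]=\nabla f(x_k)$ and $\E\|g(x_k,\xi)-\nabla f(x_k)\|^2\le M^2$.

\smallskip
\noindent\textbf{Assumption 3:} Every sampled gradient $g(\cdot,\xi)$ is $L$-Lipschitz.

\medskip
Given a maximum step length $\alpha_{max}>0$, put
\[
\kappa=\frac1{\eta^{-1}+2L\alpha_{max}},\qquad
w_k=\kappa\alpha_k-\frac L2\alpha_k^2,\qquad D_f=f(x_1)-f^{low}.
\]
In this notation, the original step length condition is
\begin{equation}\label{eq:steps}
0<\alpha_k<2\kappa/L\le\alpha_{max}\quad\text{for all }k.
\end{equation}
It makes every $w_k$ positive. The output index $R\in\{1,\dots,T\}$ is drawn independently of the run, with $\mathbb{P}\{R=k\}$ proportional to $w_k$.

\begin{theorem}\label{thm:main}
Let $\{x_k\}$ be generated by SMBi under Assumptions 1 and 2 and condition \eqref{eq:steps}. Suppose that either of the following holds for all $k$:
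\begin{enumerate}
\item[(i)] Assumption 3 holds and $c\le1-L\alpha_k/2$. This inequality is automatic if $c\le0.6$.
\item[(ii)] The batch $\xi_k$ is independent of $(x_k,H_k)$, and in a model step $\|y'_{k,p}\|\le L\alpha_k\|g'_{k,p}\|$ for every $p$.
\end{enumerate}
Then
\begin{equation}\label{eq:main}
\E\|\nabla f(x_R)\|^2\le\frac{D_f+(M^2L/2)\sum_{k=1}^T\alpha_k^2/m_k}{\sum_{k=1}^Tw_k}.
\end{equation}
In particular, for $\alpha_k=\kappa/L$ and $m_k=m$,
\begin{equation}\label{eq:const}
\E\|\nabla f(x_R)\|^2\le\frac{2L(\eta^{-1}+2L\alpha_{max})^2D_f}{T}+\frac{M^2}{m}.
\end{equation}
\end{theorem}

The proof is in the Appendix. Condition (i) covers any number of groups and includes the value $c=0.1$ used by \citet{Birbil}. Condition (ii) lists the two properties on which their proof rests: the first lets them apply the theorem of \citet{Wang}, and the second gives their eigenvalue bound.

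Neither property follows from Assumptions 1--3. Independence fails in the first example of Section~\ref{sec:ex}. The inequality follows from Assumption 3 for a single group, but not for several: the loss $(s,t)\mapsto st$ at the point $(1,\varepsilon)$ has $g'=(\varepsilon,1)$ and $y'=-\alpha(1,\varepsilon)$. The next result, also proved in the Appendix, dispenses with both properties.

\begin{theorem}\label{thm:any}
Let $\{x_k\}$ be generated by SMB or SMBi, with any $c>0$ and any groups, under Assumptions 1--3 and condition \eqref{eq:steps}. Then \eqref{eq:main} holds with $(\kappa+\frac14)M^2\sum_{k=1}^T\alpha_k/m_k$ added to its numerator. In particular, for $\alpha_k=\kappa/L$ and $m_k=m$,
\begin{equation}\label{eq:any}
\E\|\nabla f(x_R)\|^2\le\frac{2L(\eta^{-1}+2L\alpha_{max})^2D_f}{T}+\Bigl(3+\frac1{2\kappa}\Bigr)\frac{M^2}{m}.
\end{equation}
\end{theorem}

Taking $T$ and $m$ of order $1/\epsilon$ gives $\E\|\nabla f(x_R)\|^2\le\epsilon$ with $O(\epsilon^{-2})$ stochastic gradients. Thus the complexity claimed by \citet{Birbil} is valid for both algorithms under Assumption 3.

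\section{Counterexamples.}\label{sec:ex}

We now show that neither half of condition (i) can be dropped. Both examples run SMBi with $n=m_k=L=\alpha_{max}=1$ and a constant step length $\alpha$. Both satisfy Assumptions 1 and 2, with $f^{low}=0$, and condition \eqref{eq:steps}. We use the Huber function $\psi$, which equals $x^2/2$ for $|x|\le1$ and $|x|-1/2$ otherwise.

\paragraph{Smooth samples and a strict test.}
Take $\alpha=\kappa$ and any $c$ with $1-\alpha/2<c\le1-\alpha/4$. Let the sampled loss be $\psi(x)$ with probability $q=1/(1+2\eta)$, and $\psi(x-1)/2$ with probability $2\eta q$. Assumption 3 holds. The two derivatives differ by at most $1$ everywhere, so we may take $M^2=2\eta q^2$.

From a point of $(0,1)$, every trial step and every actual step goes only part of the way to $0$ or to $1$. The run therefore stays in $(0,1)$, where the losses are quadratics with curvatures $a=1$ and $a=1/2$. A trial step lowers its loss by $\alpha(1-a\alpha/2)g_k^2$. Hence the first loss always fails the test and the second always passes.

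In a model step, $H_k=H(1,-\alpha a')=1/(\eta^{-1}+2\alpha a')$, where $a'$ is the curvature of the independent sample. Its mean $h\in(0,\eta)$ does not depend on $x_k$, and
\[
\E[x_{k+1}\mid x_k]=x_k-\alpha q\bigl(hx_k+\eta(x_k-1)\bigr).
\]
Start at $x_1=\eta/(h+\eta)\in(1/2,1)$, so that $\E[x_k]=x_1$ for all $k$. On $(0,1)$, the gradient $\nabla f(x)=q(x+\eta(x-1))$ is affine and increasing. Jensen's inequality gives, for every $T$,
\begin{equation}\label{eq:lower}
\E|\nabla f(x_R)|^2\ge|\nabla f(x_1)|^2\ge\frac{q^2(1-\eta)^2}{4}=\frac{(1-\eta)^2}{8\eta}M^2 .
\end{equation}
For $\eta=1/18$, $\alpha=1/20$ and $c=0.98$, the right side exceeds $2M^2$. The right sides of \eqref{eq:main} and \eqref{eq:const} coincide here and tend to $M^2$, so both bounds fail for large $T$. Moreover, the factor in \eqref{eq:lower} is asymptotic to $1/(8\kappa)$ as $\eta\to0$. The order $1/\kappa$ in \eqref{eq:any} is therefore necessary for SMBi.

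\paragraph{Oscillating samples and the usual test.}
Take any $c\in(0,1]$, for instance $c=0.1$, and let $\eta=1/4$, so that $\kappa=1/6$. For an integer $N\ge2$, put $\alpha=1/(2N)$, $T=N^2$, $x_1=3$ and $\varphi(x)=(2\alpha/\pi)\sin(2\pi x/\alpha)$. Sample uniformly from the losses
\[
-2\psi,\qquad 5\psi-\varphi,\qquad \varphi .
\]
Their mean is $f=\psi$. Their derivatives are bounded by $9$ in absolute value, so we may take $M=9$.

At a point $x\ge2$ of the lattice $\alpha\mathbb{Z}$, the three derivatives are $-2$, $1$ and $4$. The trial points lie in $\alpha\mathbb{Z}\cap[1,\infty)$, and the losses decrease by $4\alpha$, $5\alpha$ and $0$. Only the third loss fails the test. Every second sample gives $y_k'=0$, so a model step has $H_k=\eta$. The three actual steps are thus $2\alpha$, $-\alpha$ and $-\alpha$.

Until it drops below $2$, the run is a centered random walk on $\alpha\mathbb{Z}$ with step variance $2\alpha^2$. By Kolmogorov's maximal inequality, the probability that this walk reaches distance $1$ from its start within $T$ steps is at most $2\alpha^2T=1/2$. Since $\nabla f=1$ on $[2,4]$, we get $\E|\nabla f(x_R)|^2\ge1/2$. The right side of \eqref{eq:main}, however, is
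\[
\frac{5/2+81/8}{N/12-1/8},
\]
which tends to $0$ as $N\to\infty$.

\section{Conclusion.}

Under the properties used in its original proof, the SMBi bound follows from one algebraic identity and the usual descent argument for SGD. For smooth sampled losses and $c\le0.6$, the algorithm coincides with SGD throughout the range \eqref{eq:steps}. An explanation of the practical benefit of model steps will therefore have to treat longer step lengths, which we have not considered.

\appendix
\bigskip
\noindent{\large\bf APPENDIX}

\section*{Proof of Theorem \ref{thm:main}}

Any function $\phi$ with an $L$-Lipschitz gradient satisfies, by integration along a segment,
\begin{equation}\label{eq:descent}
\phi(x+s)\le\phi(x)+\nabla\phi(x)^\top s+\tfrac L2\|s\|^2 .
\end{equation}

\paragraph{Under (i), the test never fails.}
Applied to $F_k$, inequality \eqref{eq:descent} shows that the trial step lowers $F_k$ by at least $(1-L\alpha_k/2)\alpha_k\|g_k\|^2$. So \eqref{eq:armijo} holds, $H_k=I$, and (ii) is trivially true. As for the constant $0.6$, condition \eqref{eq:steps} gives $1=\kappa(\eta^{-1}+2L\alpha_{max})>\kappa+4\kappa^2$, whence $L\alpha_k/2<\kappa<0.4$.

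\paragraph{The model step.}
This paragraph is not needed under (i). We claim that, for $g\ne0$,
\begin{equation}\label{eq:bounds}
\mu^{-1}I\preceq H(g,y)\preceq\lambda^{-1}I,\qquad\text{where }\lambda=\eta^{-1}\text{ and }\mu=\lambda+2\|y\|/\|g\|.
\end{equation}
Scaling $g$ and $y$ by a common factor changes neither $H$ nor $\mu$. So let $\|g\|=1$ and $y=tb$, with $\|b\|=1$ and $t\ge0$. Then $\beta=\lambda+t$, $\mu=\lambda+2t$ and $\gamma=\lambda\mu$. Put $u=\sqrt{t/2}\,(g+b)$ and $v=\sqrt{t/2}\,(g-b)$. Expanding gives
\[
\mu uu^\top-\lambda vv^\top=\beta(gy^\top+yg^\top)+yy^\top+t^2gg^\top,
\]
so \eqref{eq:H} reads
\[
\sigma H=I+\frac{uu^\top}{\lambda}-\frac{vv^\top}{\mu},\qquad\text{with}\quad
\sigma=\lambda+\|u\|^2=\mu-\|v\|^2 .
\]
Dropping the $v$ term gives $\sigma H\preceq(1+\|u\|^2/\lambda)I=(\sigma/\lambda)I$. Dropping the $u$ term gives $\sigma H\succeq(1-\|v\|^2/\mu)I=(\sigma/\mu)I$. This proves \eqref{eq:bounds}. Hence $0\preceq H_k\preceq I$ always, and $H_k\succeq\kappa I$ under (ii).

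\paragraph{Summation.}
Write $d_k=\nabla f(x_k)$. Assumption 2 gives $\E\|g_k\|^2\le\E\|d_k\|^2+M^2/m_k$. Since $\|H_kg_k\|\le\|g_k\|$, the iterates are square integrable by induction, and \eqref{eq:descent} applied to $f$ yields
\begin{equation}\label{eq:step}
\E f(x_{k+1})\le\E f(x_k)-\alpha_k\E[d_k^\top H_kg_k]+\tfrac L2\alpha_k^2\bigl(\E\|d_k\|^2+M^2/m_k\bigr).
\end{equation}
By the independence in (ii), $\E[d_k^\top H_kg_k]=\E[d_k^\top H_kd_k]\ge\kappa\,\E\|d_k\|^2$. Summing \eqref{eq:step} over $k$ therefore gives
\[
\sum_{k=1}^Tw_k\,\E\|d_k\|^2\le D_f+\frac{M^2L}{2}\sum_{k=1}^T\frac{\alpha_k^2}{m_k}.
\]
Division by $\sum_kw_k$ proves \eqref{eq:main}. For $\alpha_k=\kappa/L$ we have $w_k=\kappa^2/(2L)$, which gives \eqref{eq:const}. \qed

\section*{Proof of Theorem \ref{thm:any}}

Inequalities \eqref{eq:bounds} and \eqref{eq:step} used neither (i) nor (ii), so only the term $\E[d_k^\top H_kg_k]$ needs a new bound. We condition on $x_k$, drop the index $k$, and regard the second batch as drawn even if the test passes. With $z=(g+d)/2$ and $e=g-d$,
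\[
d^\top Hg=z^\top Hz-\tfrac14e^\top He\ge z^\top Hz-\tfrac14\|e\|^2 .
\]
If $g_p'\ne0$, put $\mu_p=\eta^{-1}+2\|y'_p\|/\|g'_p\|>1$. Whatever the outcome of the test, the block $H_p$ satisfies $H_p\succeq\mu_p^{-1}I$. Expanding $\|z_p-\kappa\mu_pg_p'\|^2\ge0$ then gives
\begin{equation}\label{eq:block}
z_p^\top H_pz_p\ge2\kappa z_p^\top g_p'-\kappa^2\bigl(\eta^{-1}\|g_p'\|^2+2\|g_p'\|\|y_p'\|\bigr).
\end{equation}
This inequality is trivial if $g_p'=0$. By the Cauchy--Schwarz inequality and Assumption 3,
\[
\sum_p\|g_p'\|\|y_p'\|\le\|g'\|\|y'\|\le L\alpha_{max}\|g'\|^2 .
\]
Summing \eqref{eq:block} over $p$ and taking expectations, we obtain
\[
\E[z^\top Hz]\ge2\kappa\,\E[z^\top g']-\kappa\,\E\|g'\|^2 .
\]
If each group draws its own second batch, the right side of \eqref{eq:block} has the same expectation as with a shared batch, so the same lower bound applies.

Now $\E[z^\top g']$ equals $\|d\|^2$ for SMBi and $\|d\|^2+\frac12\E\|e\|^2$ for SMB. In both cases $\E\|g'\|^2\le\|d\|^2+M^2/m$ and $\E\|e\|^2\le M^2/m$. Therefore
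\[
\E[d^\top Hg]\ge\kappa\|d\|^2-\bigl(\kappa+\tfrac14\bigr)M^2/m .
\]
Inserting this in \eqref{eq:step} and summing as before proves the first claim. For $\alpha_k=\kappa/L$ and $m_k=m$, the added term contributes $(\kappa+\frac14)(2/\kappa)M^2/m$, which gives \eqref{eq:any}. \qed

\end{document}
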